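# Space-Optimal Coresets for Fair Clustering under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that an optimal-size coreset for capacitated $k$-MEDIANS in an arbitrary $n$-point metric space can be computed from an additive sketch of $O(k\varepsilon^{-2}\log^3 n)$ bits, when weights and distances are polynomially bounded. This yields one-pass algorithms for capacitated and fair clustering that support deletions and violate no constraint. The coreset has $O(\min\{n,k\varepsilon^{-2}\log(2n/k)\})$ points. For $k\ge2$ and small $\varepsilon$, both bounds are tight up to constant factors: the number of points for every $n$, and the number of bits whenever $k\varepsilon^{-2}\le n^{1/4}$. The optimal sketch is decoded by exhaustive search. With $O(k\varepsilon^{-2}\log^6 n)$ bits, decoding takes polynomial time and returns input points.

The main tool is a strengthening of the distortion bound for random tree embeddings. It bounds the number of bits needed to name the cell of a point, given a nearby point. This lets us use the embedding without paying for its logarithmic distortion in space.

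## 1 Introduction

In fair $k$-MEDIANS, introduced by Chierichetti et al. [8], a dataset $X$ in a metric space $(M,\rho)$ is covered by possibly overlapping groups. One must split $X$ into $k$ clusters and choose a center for each. The number of members of each group in each cluster has to lie between prescribed bounds, and the total distance from the points to their centers is to be minimized.

A coreset replaces $X$ by a small weighted set with nearly the same costs. Fair clustering calls for *assignment-preserving* coresets, which preserve the cost for every choice of $k$ centers and of the mass that each center receives [5, 18].

For $n$-point metrics, the first such coresets had size at least quadratic in $k$ [4, 5, 19]. In, Li and Wu [20] obtained size $\tilde O(k\varepsilon^{-4}\log n\log(\tau/\varepsilon))$, where $\tau$ is the smaller of the aspect ratio and the inverse of the least probability in the input distribution. Their main application is an algorithm for insertion-only streams. Prabhu, Schwiegelshohn, Shyam and Waingarten [27] reached size $O(k\varepsilon^{-2}\log n)$, which matches the lower bound of [9] in the range where that bound applies.

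These constructions first cluster the data approximately. They then sample relative to that clustering and record the exact mass of each region. When points can be deleted, the clustering is unknown until the data have gone by, and merge-and-reduce no longer works in small space. We know of no earlier small-space construction of assignment-preserving coresets in general metrics under deletions.

**Our Contributions** We show that the coreset can be computed from a sketch that is fixed before the data arrive, and we determine the number of bits needed up to a constant factor. We also sharpen the coreset size to $\Theta(\min\{n,k\varepsilon^{-2}\log(2n/k)\})$, with no assumption relating $n$ to $k$ or $\varepsilon$. Both lower bounds hold already for unconstrained $k$-MEDIANS.

### 1.1 Preliminaries

Throughout, $|M|=n\ge2$, $1\le k\le n$, $\varepsilon\in(0,1)$, and logarithms are binary. We write $B(c,t)$ for a closed ball.

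**Datasets as Measures** A weighted dataset is a function $p:M\to\mathbb R_{\ge0}$. Its mass is $|p|$, and $\langle f,p\rangle=\sum_xf(x)p(x)$. For measures of equal mass, $\mathrm{EMD}(p,q)$ is the least cost of transporting $p$ to $q$. As in [20], a set of $k$ centers with prescribed loads is a *$k$-sparse* measure $q$, that is, one with at most $k$ support points. The unconstrained cost of $C\subseteq M$ is
$$\mathrm{cost}(p,C)=\langle\rho(\cdot,C),p\rangle=\min_{\mathrm{supp}(q)\subseteq C}\mathrm{EMD}(p,q).$$
Let $\mathrm{OPT}(p)$ be its minimum over $|C|\le k$. Then $\mathrm{OPT}(p)\le\mathrm{EMD}(p,q)$ for every $k$-sparse $q$.

**Definition 1.1 (Assignment-preserving coreset).** A measure $\mu$ on $M$ of mass $|p|$ is an *$(\varepsilon,k)$-coreset* of $p$ if
$$|\mathrm{EMD}(\mu,q)-\mathrm{EMD}(p,q)|\le\varepsilon\,\mathrm{EMD}(p,q)$$
for every $k$-sparse $q$ of mass $|p|$. It is *proper* if $\mathrm{supp}(\mu)\subseteq\mathrm{supp}(p)$.

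This is the definition of [27]. The definition in [20] also requires properness.

**Sketches** When counting bits, we assume that the weights $p(x)$ are integers. We let $N$ be a common upper bound on $n$, the weights and the aspect ratio of $M$.

**Definition 1.2 (Additive sketch).** An *additive sketch* of $b$ bits is a random map $\sigma$ from $M\times\{0,\dots,N\}$ to an abelian group of order at most $2^b$, with $\sigma(x,0)=0$. The map is chosen independently of $p$. The sketch of $p$ is $\sum_x\sigma(x,p(x))$.

For unweighted sets, this is a linear function of the indicator vector. A *dynamic stream* inserts an absent point with a weight, or deletes a present point and names its weight. Each update adds or subtracts one term of the sketch.

The metric and the random string are read-only and are not counted as space. Free randomness is inessential, by Newman's argument [25]. There are at most $(N+1)^n$ inputs, so a fixed list of $O(n\log N)$ strings preserves every success probability up to $0.1$. Only a random index into the list has to be stored.

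We use Bernstein's inequality in the following form.

**Fact 1.** *Let $\xi_j$ be independent and centered, with $|\xi_j|\le T$ and $\sum_j\mathrm{Var}(\xi_j)\le TV$. Then $|\sum_j\xi_j|\le2(\sqrt{tTV}+tT)$ with probability at least $1-2e^{-t}$.*

### 1.2 Our Results

Put
$$m^*=\min\{n,\ k\varepsilon^{-2}\log(2n/k)\}.$$

**Theorem 2.** *For every $n$-point metric space there is an additive sketch of $O(k\varepsilon^{-2}\log^3N)$ bits with the following property. For every $p$, with probability at least $0.8$, one can compute from the sketch of $p$ alone an $(\varepsilon,k)$-coreset of $p$ with $O(m^*)$ points.*

The decoder of Theorem 2 takes exponential time, and its output need not be proper. Both limitations disappear at the cost of three more logarithms. We do not know whether any such loss is necessary.

**Theorem 3.** *There is an additive sketch of $O(k\varepsilon^{-2}\log^6N)$ bits from which, with probability at least $0.8$, a proper $(\varepsilon,k)$-coreset with $O(m^*)$ points can be computed in time $\mathrm{poly}(n,\log N,1/\varepsilon)$.*

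If $p$ itself is available, a proper coreset of size $O(m^*)$ needs no assumption on weights or distances (Lemma 7). This size is never worse than that of [27], and it is asymptotically smaller than $k\varepsilon^{-2}\log n$ when $k=n^{1-o(1)}$. Neither bound in Theorem 2 can be improved.

**Theorem 4.** *Let $2\le k\le n$ and $\varepsilon\le1/4800$. Each of the following holds in some $n$-point metric whose nonzero distances are $1$ and $2$.*

*(i) For some unweighted dataset, every $(\varepsilon,k)$-coreset has $\Omega(m^*)$ points.*

*(ii) Let $k\varepsilon^{-2}\le n^{1/4}$. Suppose that an algorithm reads an unweighted dynamic stream in one pass and then, with probability at least $2/3$, estimates $\mathrm{cost}(p,C)$ within a factor $1\pm\varepsilon$ for all $|C|\le k$ simultaneously. Then it uses $\Omega(k\varepsilon^{-2}\log^3n)$ bits.*

For fair clustering, the *type* of a point is the set of groups that contain it.

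**Corollary 5.** *If there are $G$ possible types, one pass over a dynamic stream with $O(G\log(2G)\,k\varepsilon^{-2}\log^3N)$ bits yields, with probability at least $0.9$, a weighted set of $O(Gm^*)$ typed points. This set preserves the optimal fair assignment cost within $1\pm\varepsilon$, for all choices of $k$ centers and of fairness bounds.*

## 2 Technical Overview

Let $R=\mathrm{OPT}(p)$ and $m\approx k\varepsilon^{-2}\log N$. Following [27], we use duality. It suffices to estimate $\langle f,p\rangle$ within $\varepsilon R$ for a fixed family of $n^{O(k)}$ Lipschitz functions $f$.

Random partitions at geometric scales give each point a path of increasingly coarse representatives. Along these paths, $\langle f,p\rangle$ telescopes into a linear form in the loads of the arcs. We round each point's contribution at random to a multiple of $R/m$ and try to recover the rounded loads. The partitions stretch distances by a factor $\log n$, which threatens to cost space in two ways.

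First, the rounded vector can have about $m\log n$ nonzero entries, and sparse recovery would spend $\log N$ bits on each. We show that a constant number of bits per unit of load is enough on average. Rank the cells of a partition by their distance from an optimal center $c$. Lemma 9 shows that the usual $O(\log n)$ distortion bound remains true when separating $x$ from $c$ is charged the *logarithm of the rank* of the cell of $x$. The whole vector therefore has a description of $O(m\log N)$ bits. The sketch does not know the centers, so it cannot write this description. A random linear hash of comparable length nevertheless identifies the vector.

Second, the variance grows by a factor $\log n$. We avoid this loss by finding approximate centers $C$ and splitting $f$ in two. One part vanishes on $C$. Its telescoping sum can be cut off near $C$, which removes the extra variance. The other part is a combination of only $5^k$ fixed functions. For these, the smaller union bound pays for the larger variance. Arcs on the paths of the centers are too heavy for rounding to be accurate, so we correct their loads by least squares.

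The lower bounds use a large family of datasets, any two of which are distinguished by some set of centers. Deletions allow us to stack $\Omega(\log n)$ independent instances.

## 3 Related Work

**Capacitated Coresets** The dual approach is due to [27], and Lemma 7 uses the balanced-pair sampling of Prabhu, Schwiegelshohn and Shyam [26]. Our refinement of the size comes from combining these with the count of dual vertices by Balinski and Russakoff [3].

**Dynamic Geometric Streams** The model goes back to Indyk [21]. Unconstrained coresets were obtained by Frahling and Sohler [16] in low-dimensional Euclidean space and by Braverman et al. [6] in high dimension. Theorem 3 adapts their heavy-cell method. Esfandiari, Mirrokni and Zhong [14] handle Euclidean capacitated clustering with deletions, allowing a $1+\varepsilon$ violation of the capacities. For insertion-only Euclidean streams without constraints, see [10].

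**Sketching and Sparse Recovery** Sparse recovery under EMD is studied in [2, 22]. Indyk and Price [22] already save measurements by exploiting the structure of the support. Lemma 9 combines the partitions of [7], the telescoping argument of [15] and the averaging argument of Mendel and Naor [24]. Our estimator is a form of multilevel Monte Carlo [17], and the least-squares step solves a set query problem [28].

**Lower Bounds** Random hard instances for finite metrics appear in [9]. Bit lower bounds by encoding appear in [23] for itemset frequencies and in [30] for Euclidean clustering. Stacking instances of geometrically increasing weight is a standard device [13].

## 4 Proof of Theorem 2

The first two lemmas are proved in Appendices B and C.

**Lemma 6.** *There is a family $\mathcal F$ of $1$-Lipschitz functions on $M$, depending only on $M$ and $k$, with $\log|\mathcal F|=O(k\log(2n/k))$, such that*
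$$|\mathrm{EMD}(\mu,q)-\mathrm{EMD}(p,q)|\le\max_{f\in\mathcal F}|\langle f,\mu-p\rangle|$$
*whenever $p,\mu,q$ have equal mass and $q$ is $k$-sparse.*

**Lemma 7.** *Given any measure $p$, one can compute in polynomial time a measure $\mu$ of mass $|p|$ on $O(m^*)$ points of $\mathrm{supp}(p)$ such that, with probability at least $0.99$, $|\langle f,\mu-p\rangle|\le\varepsilon\,\mathrm{OPT}(p)$ for all $f\in\mathcal F$.*

The main work lies in the next lemma.

**Lemma 8.** *There is an additive sketch of $O(k\varepsilon^{-2}\log^3N)$ bits that determines $|p|$ and numbers $\mathrm{est}(f)$ such that, with probability at least $0.8$,*
$$|\mathrm{est}(f)-\langle f,p\rangle|\le\varepsilon\,\mathrm{OPT}(p)\qquad\text{for all }f\in\mathcal F.$$

*Proof of Theorem 2.* Consider all measures of mass $|p|$ whose support obeys the size bound of Lemma 7. Output one that minimizes $\max_{f\in\mathcal F}|\langle f,\mu\rangle-\mathrm{est}(f)|$. This takes one linear program for each possible support.

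By Lemmas 7 and 8, the minimum is at most $2\varepsilon\,\mathrm{OPT}(p)$. Hence $|\langle f,\mu-p\rangle|\le3\varepsilon\,\mathrm{OPT}(p)$ for all $f\in\mathcal F$. By Lemma 6, $\mu$ is a $(3\varepsilon,k)$-coreset. Rescale $\varepsilon$. ∎

## 5 Proof of Lemma 8

Scale the metric so that nonzero distances lie in $[2,2N]$. Put
$$R=\mathrm{OPT}(p)\le2N^3,\qquad m=\lceil k\varepsilon^{-2}\log N\rceil,\qquad L=\lceil\log N\rceil+2.$$
We may assume that $\varepsilon$ is below a small absolute constant, and it suffices to achieve error $O(\varepsilon R)$. One counter stores $|p|$. Integer counters are kept modulo a sufficiently large $N^{O(1)}$.

### 5.1 Ranks in a Random Partition

Choose a uniformly random order of $M$. For $0\le i\le L$, choose $\theta_i$ uniformly from $[2^{i-1},2^i]$. Let $\phi_i(x)$ be the first point of $B(x,\theta_i)$ in the order. Then
$$\rho(x,\phi_i(x))\le2^i,\qquad\phi_0(x)=x,$$
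and $\phi_L$ is constant. Call its value $o$.

The *cells* of level $i$ are the nonempty fibers of $\phi_i$. For $c\in M$, list them by increasing distance from $c$, breaking ties in a fixed way. Let $\mathrm{rk}_i(x,c)$ be the position of the cell of $x$. It equals $1$ exactly when $\phi_i(x)=\phi_i(c)$.

**Lemma 9.** *For all $x,c\in M$,*
$$\mathbb E\sum_{i=0}^L2^i\log\mathrm{rk}_i(x,c)\le20\,\rho(x,c)\log n.$$

*Proof.* Let $d=\rho(x,c)$. Since ranks are at most $n$, the levels with $2^i<4d$ contribute at most $8d\log n$.

Now let $2^i\ge4d$ and condition on $\theta=\theta_i$. Put $a=|B(c,\theta-d)|$ and $b=|B(c,\theta+d)|$. The rank is at most the number of cells that meet $B(c,d)$. For $x'\in B(c,d)$ we have
$$B(c,\theta-d)\subseteq B(x',\theta)\subseteq B(c,\theta+d).$$
So $\phi_i(x')$ is a point of $B(c,\theta+d)$ that comes no later than the first point of $B(c,\theta-d)$. The expected number of such points is $1+(b-a)/(a+1)\le b/a$.

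Write $\psi(t)=\log|B(c,t)|$. By Jensen's inequality,
$$\begin{aligned}\mathbb E\log\mathrm{rk}_i(x,c)&\le2^{1-i}\int_{2^{i-1}}^{2^i}\big(\psi(\theta+d)-\psi(\theta-d)\big)\,\mathrm d\theta\\&=2^{1-i}\Big(\int_{2^i-d}^{2^i+d}\psi-\int_{2^{i-1}-d}^{2^{i-1}+d}\psi\Big)\le2^{2-i}d\,\big(\psi(2^{i+1})-\psi(2^{i-2})\big).\end{aligned}$$
Multiply by $2^i$ and sum. Since $\psi$ is nondecreasing with values in $[0,\log n]$, the sum is at most $12d\log n$. ∎

### 5.2 Recovering the Rounded Loads

**Arcs and Loads** For $0\le i<L$, the *arc* of $x$ at level $i$ is $e_i(x)=(i,\phi_i(x),\phi_{i+1}(x))$. The endpoints of an arc $e=(i,u,v)$ satisfy $\rho(u,v)\le3\cdot2^i$. Its *load* is $Y_e=\sum_{x:e_i(x)=e}2^ip(x)$. Telescoping gives, for every function $f$,
$$\langle f,p\rangle=f(o)|p|+\sum_{e=(i,u,v)}\frac{f(u)-f(v)}{2^i}\,Y_e.\tag{1}$$

Put $\ell_i(x,c)=\log\mathrm{rk}_i(x,c)+\log\mathrm{rk}_{i+1}(x,c)$. Then $\ell_i(x,c)\ge1$ whenever $e_i(x)\ne e_i(c)$, and Lemma 9 gives
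$$\mathbb E\sum_{i<L}2^i\ell_i(x,c)\le30\,\rho(x,c)\log n.\tag{2}$$

**Rounding** A *guess* is a power of two $T\in[1,8N^3]$. With independent uniform $U_{x,i}\in[0,1)$, define
$$z_i(x)=\lfloor2^ip(x)/T+U_{x,i}\rfloor,\qquad y^T_e=\sum_{x:e_i(x)=e}z_i(x).$$
The errors $\xi_{x,i}=Tz_i(x)-2^ip(x)$ are centered, and are independent of each other and of the partitions. They satisfy
$$|\xi_{x,i}|\le T,\qquad\mathrm{Var}(\xi_{x,i})\le T\,2^ip(x).\tag{3}$$
For $T=1$ they vanish. Both $Y$ and $y^T$ are sums of terms that each depend on one pair $(x,p(x))$. Any linear function of them is therefore an additive sketch.

**Lemma 10.** *There is an additive sketch of $O(m\log^2N)$ bits whose decoder, for each guess $T$, either returns a vector or reports failure. With probability at least $0.99$, every returned vector is the correct $y^T$. For each fixed guess $T\ge R/(24m)$, a vector is returned with probability at least $0.99$.*

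*Proof.* We first give a short description of $y^T$ that can be read by anyone who knows the partitions. Let $C^*$ be an optimal center set, and let $c(x)$ be a center nearest to $x$. Regard $z_i(x)$ as that many tokens on the arc $e_i(x)$, owned by $c(x)$.

The description lists $C^*$. For each $c\in C^*$ and each level $i$, it then records:

- the number of tokens of $c$ on $e_i(c)$, and the number of its other tokens at level $i$, in $O(\log N)$ bits;
- for each of these other tokens, the two ranks $\mathrm{rk}_i(x,c)$ and $\mathrm{rk}_{i+1}(x,c)$ of the point $x$ that produced it.

Given $c$ and $i$, the two ranks determine the arc. We use a prefix code that spends at most $1+2\log j$ bits on an integer $j\ge1$. Each listed token then costs at most $2+2\ell_i(x,c)\le4\ell_i(x,c)$ bits. By (2), the expected length of the description is at most
$$O(k\log^2N)+\frac4T\sum_xp(x)\,\mathbb E\sum_{i<L}2^i\ell_i(x,c(x))\le O(k\log^2N)+\frac{120R\log n}T.$$
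For $T\ge R/(24m)$ this is $O(m\log N)$. By Markov's inequality, there is a budget $b=\Theta(m\log N)$, independent of $p$, that the description meets with probability at least $0.99$.

Fix a prime $Q\in[2^{2b},2^{2b+1}]$. With a large enough constant in $b$, it exceeds every entry of every $y^T$. Choose a vector $h$ uniformly modulo $Q$, and store $\langle h,y^T\rangle\bmod Q$ for every guess. This takes $O(b\log N)$ bits.

Call a vector a *candidate* if its entries lie in $\{0,\dots,Q-1\}$ and it has a description of at most $b$ bits. There are fewer than $2^{b+1}$ candidates, and they depend on neither $p$ nor $h$. The decoder returns a candidate with the stored hash value, if there is one. A candidate other than $y^T$ has that value with probability $1/Q$. A union bound over candidates and guesses completes the proof. ∎

### 5.3 Finding Approximate Centers

For a center set $C$, call a point $u$ *$i$-far* if $\rho(u,C)\ge2^{i+1}$. The $0$-far points are exactly those outside $C$, and no point is $L$-far. By the triangle inequality,
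$$\rho(x,C)\ge3\cdot2^i\ \Longrightarrow\ \phi_i(x)\text{ is $i$-far}\ \Longrightarrow\ \rho(x,C)\ge2^i.\tag{4}$$

**Lemma 11.** *With probability at least $0.97$, the sketch of Lemma 10 yields a set $C$ of at most $k$ centers with $\mathrm{cost}(p,C)\le36R$, and a number $\widehat R\in[R/12,3R]$.*

*Proof.* For a center set $C$, let $F_C(x)$ be the sum of $2^i$ over the levels $i<L$ at which $\phi_i(x)$ is $i$-far. By (4),
$$\rho(x,C)/6\le F_C(x)\le2\rho(x,C).$$
When $2\le\rho(x,C)<3$, the lower bound comes from level $0$.

Let $D_T(C)$ be the sum of $Ty^T_e$ over the arcs $e=(i,u,v)$ for which $u$ is $i$-far. Given the partitions, its mean is $\langle F_C,p\rangle$. By (3), its variance is at most $2T\,\mathrm{cost}(p,C)$.

Let $T_0$ be the largest guess not exceeding $\max\{1,R/m\}$. Each guess $T\le T_0$ is either exact or at most $R/m$. Apply Fact 1 with $t=O(k\log N)$, and use $R\le\mathrm{cost}(p,C)$. With probability at least $0.99$, for all $T\le T_0$ and all $|C|\le k$,
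$$|D_T(C)-\langle F_C,p\rangle|=O(\varepsilon)\,\mathrm{cost}(p,C).$$
Hence $\mathrm{cost}(p,C)/12\le D_T(C)\le3\,\mathrm{cost}(p,C)$.

Use the smallest guess $T$ for which a vector is returned. With probability at least $0.98$, that vector is correct and $T\le T_0$. Output a minimizer $C$ of $D_T$, together with $\widehat R=D_T(C)$. ∎

### 5.4 Two Estimators

The full sketch contains two independent copies of the sketch of Lemma 10, each with its own partitions. It also contains $AY$, where $Y$ is the load vector of the second copy and $A$ is a matrix of independent random signs with $s=\Theta(k\log^2N)$ rows. The total size is
$$O(m\log^2N+s\log N)=O(k\varepsilon^{-2}\log^3N).$$

Apply Lemma 11 to the first copy and condition on a successful outcome. From now on, $C$ and $\widehat R$ are fixed, and all other notation refers to the second copy.

Let $T$ be the largest guess not exceeding $\max\{1,\widehat R/m\}$. Then $T\ge R/(24m)$, so $y=y^T$ is recovered with probability at least $0.98$. We analyze estimators based on $y$ without conditioning on its recovery. If $T=1$, then $y=Y$ and (1) gives exact answers. We may therefore assume that $T\le3R/m$.

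**Lemma 12.** *Fix a family of $N^{O(k)}$ functions that are $3$-Lipschitz and vanish on $C$. With probability at least $0.99$, the vector $y$ yields $\langle g,p\rangle$ within $O(\varepsilon R)$ for every $g$ in the family.*

*Proof.* Let $g_i(u)=g(u)$ if $u$ is $i$-far, and $g_i(u)=0$ otherwise. Then $g_0=g$ and $g_L=0$, so
$$\langle g,p\rangle=\sum_{e=(i,u,v)}a_eY_e,\qquad a_e=\frac{g_i(u)-g_{i+1}(v)}{2^i}.$$
Since $|g_i-g|\le3\cdot2^{i+1}$ everywhere, we have $|a_e|\le6+12+9=27$.

Use the estimate $\sum_ea_eTy_e$. Its error is $\sum_{x,i}a_{e_i(x)}\xi_{x,i}$. By (4), the coefficient $a_{e_i(x)}$ vanishes unless $2^i\le\rho(x,C)$. Given the partitions, the variance is therefore $O(T\,\mathrm{cost}(p,C))=O(TR)$. Fact 1 with $t=O(k\log N)$ and a union bound finish the proof. ∎

**Lemma 13.** *Fix a family of at most $5^k$ functions that are $1$-Lipschitz. With probability at least $0.95$, the data $y$, $AY$ and $|p|$ yield $\langle h,p\rangle$ within $O(\varepsilon R)$ for every $h$ in the family.*

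*Proof.* We estimate the sum in (1), whose coefficients have absolute value at most $3$. Let $E_0=\{e_i(c):c\in C,\ i<L\}$, so that $|E_0|\le kL$.

*Arcs outside $E_0$.* Let $V=\sum_{e\notin E_0}Y_e$. If $e_i(x)\notin E_0$, then $\ell_i(x,c)\ge1$ for the center $c\in C$ nearest to $x$. By (2) and Markov's inequality, $V=O(R\log n)$ with probability at least $0.99$. Fix partitions with this property. Then
$$TV=O(\varepsilon^2R^2/k).$$
On these arcs, replace $Y_e$ by $Ty_e$. By Fact 1 with $t=O(k)$, the resulting error is $O(\varepsilon R)$ for the whole family, with probability at least $0.99$.

*Arcs in $E_0$.* Write $Y-Ty=d_0+d_1$, where $d_0$ is supported on $E_0$ and $d_1$ is supported outside it. By (3), $\mathbb E\|d_1\|_2^2\le TV$. Thus $\|d_1\|_2=O(\varepsilon R/\sqrt k)$ with probability at least $0.99$.

Let $A_0$ consist of the columns of $A$ indexed by $E_0$. With probability at least $0.99$, its least singular value is at least $\sqrt s-O(\sqrt{|E_0|})$ [29, Theorem 4.6.1]. This is at least $\sqrt s/2$ if the constant in $s$ is large. The decoder knows $A(Y-Ty)$ and computes
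$$\widehat d_0=(A_0^\top A_0)^{-1}A_0^\top A(Y-Ty)=d_0+(A_0^\top A_0)^{-1}A_0^\top Ad_1.$$
Since $d_1$ vanishes on $E_0$, we have $\mathbb E_A\|A_0^\top Ad_1\|_2^2=s|E_0|\,\|d_1\|_2^2$. Outside a further event of probability $0.01$,
$$\|\widehat d_0-d_0\|_1\le\sqrt{|E_0|}\cdot\frac4s\cdot10\sqrt{s|E_0|}\,\|d_1\|_2=O(\sqrt k)\,\|d_1\|_2=O(\varepsilon R).$$
Replacing $Y$ by $Ty+\widehat d_0$ on $E_0$ thus adds error $O(\varepsilon R)$ for every $h$. ∎

### 5.5 Net Argument

Fix $c_0\in C$. The functions on $C$ that vanish at $c_0$, with the Lipschitz norm, form a normed space of dimension less than $k$. Its unit ball has a $\frac12$-net $\mathcal H$ of size at most $5^k$. Extend each $h\in\mathcal H$ to a $1$-Lipschitz function on $M$ by $h(x)=\min_{c\in C}(h(c)+\rho(x,c))$.

Let $f\in\mathcal F$. Repeated approximation by the net gives $f-f(c_0)=\sum_{j\ge0}2^{-j}h_j$ on $C$, with $h_j\in\mathcal H$. Collecting equal terms, we can write on all of $M$
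$$f=f(c_0)+\sum_{h\in\mathcal H}\alpha_hh+g_f,\qquad\alpha_h\ge0,\quad\sum_h\alpha_h=2,$$
where $g_f$ is $3$-Lipschitz and vanishes on $C$. This decomposition depends only on $f$ and $C$.

Apply Lemma 12 to the functions $g_f$ and Lemma 13 to $\mathcal H$, and combine the estimates linearly. The error is $O(\varepsilon R)$ for every $f\in\mathcal F$. The total failure probability is at most $0.03+0.02+0.01+0.05<0.2$. This proves Lemma 8. ∎

## 6 Proof of Theorem 4

The following lemma is proved in Appendix D.

**Lemma 14.** *Let $\ell\ge11$ and $g=\lfloor\log_{11}\ell\rfloor$. There is a set $\mathcal A\subseteq\{\pm1\}^\ell$ of size at most $192\ell$, closed under negation, with the following property. For every $v\in\{-1,0,1\}^\ell$ with $h$ nonzero entries, some $a,b\in\mathcal A$ satisfy*
$$\sum_xv(x)a(x)b(x)\ge\tfrac13\sqrt{h\min\{h,g\}}.$$

**The Hard Instances** Given $\ell\ge11$, put
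$$\kappa=\lfloor k/2\rfloor,\qquad s=\min\Big\{\lfloor\ell/2\rfloor,\Big\lfloor\frac g{(4800\varepsilon)^2}\Big\rfloor\Big\},\qquad\ell'=\lfloor\ell/s\rfloor,\qquad\eta=\frac{\sqrt{g/s}}{4800}.$$
Then $s\ge g$, $\ell'\ge2$ and $\eta\ge\varepsilon$.

Take $\kappa$ blocks. Each has $\ell$ clients and one facility for each $a\in\mathcal A$. A client $x$ and a facility $a$ in the same block are at distance $1$ if $a(x)=1$. All other nonzero distances are $2$.

In each block, fix $s$ disjoint lists of $\ell'$ clients. A dataset picks one client from each list, so it has $\kappa s$ points and every cost is at most $2\kappa s$. The Gilbert–Varshamov bound gives a family $\mathcal X$ of datasets, any two of which differ in at least $\kappa s/4$ lists, with
$$\log|\mathcal X|=\Omega(\kappa s\log\ell').\tag{5}$$

**Lemma 15.** *For distinct $X,X'\in\mathcal X$, there is a set $C$ of at most two facilities per block with $\mathrm{cost}(X,C)-\mathrm{cost}(X',C)\ge100\eta\kappa s$.*

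*Proof.* Consider a block in which the datasets differ in $j\le s$ lists. On this block, $v=\mathbf 1_X-\mathbf 1_{X'}$ has sum zero and $2j$ nonzero entries. Lemma 14 gives $a,b$ with $\sum vab\ge\frac13j\sqrt{g/s}$.

With facilities $a,b$, a client pays $2$ if $a(x)=b(x)=-1$, and $1$ otherwise. The cost differences for $\{a,b\}$ and for $\{-a,-b\}$ therefore add up to $\sum v(1+ab)/2=\frac12\sum vab$. One of them is at least $\frac1{12}j\sqrt{g/s}$. Summing over the blocks gives at least $\kappa s\sqrt{g/s}/48=100\eta\kappa s$. ∎

*Proof of Theorem 4(i).* We may assume that $n$ is large. We may also assume that $k\le n/2200$, since lowering a larger $k$ to $\lfloor n/2200\rfloor$ leaves $m^*=\Theta(n)$. Take $\ell=\lfloor n/(193\kappa)\rfloor$ and pad the metric to $n$ points. Then $\kappa s=\Theta(m^*)$ and $n=O(\kappa s\ell')$.

Suppose that every $X\in\mathcal X$ has a coreset with at most $u=\lfloor\gamma\kappa s\rfloor$ points. Such a coreset preserves unconstrained costs within $2\eta\kappa s$. Draw $t=O(\eta^{-2}\kappa\log\ell)=O(\kappa s)$ independent points from it, each with weight $\kappa s/t$. By Hoeffding's inequality, some outcome adds error at most $\eta\kappa s$ for all of the at most $|\mathcal A|^{2\kappa}$ center sets used in Lemma 15. By that lemma, distinct datasets give distinct multisets. Hence
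$$\log|\mathcal X|\le\log\binom nu+\log\binom{t+u}u=O\big(\gamma\kappa s\log(\ell'/\gamma)\big).$$
For a small constant $\gamma$, this contradicts (5). ∎

*Proof of Theorem 4(ii).* Take $\ell=\lfloor\sqrt n\rfloor$. Then $s=\Theta(\varepsilon^{-2}\log n)$ and $\ell'=n^{\Omega(1)}$, so $\log|\mathcal X|=\Omega(k\varepsilon^{-2}\log^2n)$.

Take $D=\lfloor\frac15\log n\rfloor$ disjoint copies of the construction. In copy $j$, replace each client by $2^j$ twins with the same distances to the facilities. All remaining nonzero distances are $2$. There are at most $\kappa\ell(2^{D+1}+192D)\le n$ points, and we pad to $n$.

Choose $X_1,\dots,X_D\in\mathcal X$ independently and uniformly. For each $j$, insert all twins of $X_j$ in copy $j$. Let $\Sigma$ be the resulting memory state, and let $\omega$ be the random string.

Given $\Sigma$, $\omega$ and $X_{j+1},\dots,X_D$, continue the stream by deleting the points in copies above $j$. For a set $C$ of facilities in copy $j$, the remaining cost is
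$$2^j\,\mathrm{cost}(X_j,C)+2\kappa s\sum_{1\le i<j}2^i\le4\cdot2^j\kappa s.$$
The second term is known. So with probability at least $2/3$ we learn every $\mathrm{cost}(X_j,C)$ within $4\varepsilon\kappa s$, which identifies $X_j$ by Lemma 15. By the chain rule and Fano's inequality,
$$H(\Sigma)\ge\sum_{j=1}^DI(X_j;\Sigma\mid X_{j+1},\dots,X_D,\omega)\ge D\big(\tfrac23\log|\mathcal X|-1\big)=\Omega(k\varepsilon^{-2}\log^3n).\qquad∎$$

## A Missing Proofs in Section 1.2

*Proof of Theorem 3.* We use Reed–Solomon syndrome decoding [12]. An integer vector with at most $J$ nonzero entries, whose dimension and entries are $N^{O(1)}$, can be recovered in polynomial time from $2J$ linear measurements of $O(\log N)$ bits each. Beside every such structure we count the items in it, so that overflow is detected. One structure of capacity $k$ handles the case $|\mathrm{supp}(p)|\le k$. We keep the scaling and notation of Section 5, store $|p|$, and may now assume $R\ge2$.

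**The Tree** The *nodes* of level $i$ are the classes of points that agree on $\phi_i,\dots,\phi_L$. They form a tree with root $M$ and singleton leaves. A node $v$ has a level $i(v)$ and a label $u_v$, the common value of $\phi_{i(v)}$ on it. Put $Z_v=2^{i(v)}p(v)$.

Fix an optimal center set and call a node *central* if it contains one of its centers. If the level-$i$ node of $x$ is not central, then $\phi_j$ separates $x$ from its nearest center for some $j\ge i$. By Lemma 9, the values $Z_v$ of the noncentral nodes have expected sum at most $40R\log n$. Choose a sufficiently large integer $\Lambda=\Theta(\log N)$. With probability at least $0.99$, this sum is at most $\Lambda R$. There are at most $k\Lambda$ central nodes.

Store a Count-Min sketch [11] of $Z$. In each of $O(\log N)$ rows, hash the nodes to $\lceil8k\Lambda^2/\varepsilon\rceil$ counters, and let $\widehat Z_v$ be the smallest counter of $v$. In one row, with probability at least $3/4$, the node $v$ meets no other central node and receives noise at most $\varepsilon R/(k\Lambda)$. So with probability at least $0.99$,
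$$Z_v\le\widehat Z_v\le Z_v+\varepsilon R/(k\Lambda)\quad\text{for all }v.\tag{6}$$
Fix a tree and counters with these properties.

**Samples** Let $J=\lceil\Lambda^2/\varepsilon^2\rceil$. For each power of two $H\in[1/N,2N^3]$, *mark* each pair $(x,i)$ independently with probability
$$\pi_i(x)=\min\{1,2^ip(x)J/H\}.$$
This is done by comparing $\pi_i(x)$ with a random number fixed in advance. The pair belongs to the level-$i$ node of $x$.

In each of $O(\log N)$ rounds, hash the nodes to $16k\Lambda$ buckets. Each bucket stores its marked pairs, with their weights $p(x)$, in a recovery structure of capacity $3J$. Over all $H$, this takes $O(k\Lambda J\log^3N)=O(k\varepsilon^{-2}\log^6N)$ bits.

For a given $H$, the root is *heavy*, and so is every node $v$ of positive level with a heavy parent and $\widehat Z_v\ge H$. The non-heavy children of heavy nodes are the *frontier* nodes; they partition $M$. Let $P_v$ be the set of points whose lowest heavy node is $v$, and put $j(x)=i(v)$ for $x\in P_v$. These objects do not depend on the marks.

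Let $S$ be the set of points $x$ for which $(x,j(x)-1)$ is marked. Put $w(x)=p(x)/\pi_{j(x)-1}(x)$ on $S$, and $w(x)=0$ elsewhere. The decoder *accepts* $H$ if:

(a) there are at most $5k\Lambda$ heavy nodes;

(b) every frontier node lies, in some round, in a bucket that does not overflow, so that $S$ and $w$ are known;

(c) every heavy node meets $S$.

It uses the smallest accepted $H$.

**Some Threshold Is Accepted** Let $H^*$ be the power of two in $(R/(2k),R/k]$. For this threshold, every heavy node has $Z_v\ge H^*/2$. This follows from (6), and from $Z_M\ge R$ for the root. So at most $4k\Lambda$ noncentral nodes are heavy, which gives (a).

A frontier node is a leaf or has $Z_v<H^*$. By Chernoff bounds, with high probability each frontier node has at most $2J$ marks, and the noncentral nodes have at most $4k\Lambda J$ marks in total. In one round, a frontier node then shares its bucket with no other central node and with at most $J$ other marks, with probability at least $1/2$. This gives (b) with high probability.

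Every heavy node contains a heavy node $v$ without heavy children. The inclusion probabilities of the points of $v$ either include a $1$ or sum to $Z_vJ/(2H^*)\ge J/4$. This gives (c) with high probability. Altogether, $H^*$ is accepted with probability at least $0.99$.

**Accuracy** Consider any $H\le H^*$ that satisfies (a). Points sampled with probability $1$ cause no error. At most $k$ frontier nodes are central, and in each of them the other points contribute less than $H$ to $Z_v$. Summing over the points sampled with probability less than $1$, we obtain
$$\sum_x2^{j(x)}p(x)\le2(\Lambda R+kH)\le4\Lambda R.$$
For a fixed function $g$ with $|g(x)|\le2^{j(x)}$, apply Fact 1 with $T=2H/J$, $V=4\Lambda R$ and $t=O(k\Lambda)$. It gives $|\langle g,w-p\rangle|=O(\varepsilon R)$.

Take a union bound over all such $H$ and over two families of functions. The first consists of the functions $g_f$ for $f\in\mathcal F$, where $g_f(x)=f(x)-f(u_v)$ on $P_v$. The second consists of the at most $2^{5k\Lambda}$ functions that are constant and equal to $\pm2^{i(v)}$ on each $P_v$. With probability at least $0.99$,
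$$\max_{f\in\mathcal F}|\langle g_f,w-p\rangle|=O(\varepsilon R),\qquad E:=\sum_{v\text{ heavy}}2^{i(v)}|w(P_v)-p(P_v)|=O(\varepsilon R).\tag{7}$$

**The Coreset** By linear programming, find a nonnegative measure $\mu$ on $S$ of mass $|p|$ that minimizes
$$\Psi(\mu)=\sum_{x\in S}2^{j(x)}|\mu(x)-w(x)|+\sum_{v\text{ heavy}}|2^{i(v)}\mu(v)-\widehat Z_v|.$$

To bound the minimum, rescale $w$ to mass $p(P_v)$ on each part $P_v$ that meets $S$. For every other part, place its mass on one point of $S\cap v$, which exists by (c). The first sum is then at most $E$. Placing the mass of $P_v$ in this way changes the masses of heavy nodes only along one path strictly below $v$. By (6), the second sum is at most $E+5\varepsilon R$. Thus $\Psi(\mu)=O(\varepsilon R)$.

Each $f\in\mathcal F$ is the sum of a constant, the function $g_f$, and the functions $(f(u_v)-f(u_{\mathrm{parent}(v)}))\mathbf 1_v$ over the heavy nodes other than the root. The coefficient of $\mathbf 1_v$ has absolute value at most $3\cdot2^{i(v)}$. By (6) and (7),
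$$|\langle f,\mu-p\rangle|\le3\Psi(\mu)+15\varepsilon R+|\langle g_f,w-p\rangle|=O(\varepsilon R).$$
By Lemma 6, $\mu$ is a proper $(O(\varepsilon),k)$-coreset of $p$. Apply Lemma 7 to $\mu$ to reduce its size to $O(m^*)$, and rescale $\varepsilon$. ∎

*Proof of Corollary 5.* Let $X_j$ be the set of points of type $j$. For each type, keep $O(\log(2G))$ independent sketches from Lemma 8 and take the median of the estimates for each $f$. With probability at least $0.9$, the proof of Theorem 2 then gives a coreset of every $X_j$.

Fix centers $a_1,\dots,a_k$. Whether a clustering is fair depends only on the numbers $n_{ij}$ of points of type $j$ assigned to $a_i$. By integrality of optimal flows, the cheapest clustering with these numbers costs
$$\sum_j\mathrm{EMD}\Big(X_j,\sum_in_{ij}\delta_{a_i}\Big).$$
Replacing each $X_j$ by its coreset preserves this sum within $1\pm\varepsilon$. It therefore also preserves the minimum over all fair integer matrices $(n_{ij})$. ∎

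## B Proof of Lemma 6

Fix $k$ points $b_1,\dots,b_k$ that contain the support of $q$. By linear programming duality, $\mathrm{EMD}(p,q)$ is the maximum of $\langle f,p\rangle-\sum_iq(b_i)\beta_i$ over the polyhedron
$$f(x)-\beta_i\le\rho(x,b_i)\quad(x\in M,\ i\in[k]),\qquad\beta_1=0.$$
This polyhedron depends only on $b_1,\dots,b_k$. It contains no line, so the maximum is attained at a vertex. The tight constraints at a vertex contain a spanning tree of the complete bipartite graph on $M$ and $[k]$. In particular, $f(x)=\min_i(\rho(x,b_i)+\beta_i)$, which is $1$-Lipschitz.

We claim that the tree degrees $d_1,\dots,d_k$ of the indices determine the vertex. Give each point supply $1$, and give index $i$ demand $d_i-1+1/k$. Both totals equal $n$.

Delete a tree edge $\{x,i\}$, and suppose that the component of $i$ has $n'$ points and $k'$ indices. The original degrees of these indices sum to $n'+k'$, so the component has net demand $k'/k>0$. The unique flow on the tree is therefore positive on every edge. By complementary slackness, the vertex is the unique dual optimum for these supplies and demands. This proves the claim.

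The degrees are positive and sum to $n+k-1$, so there are at most $\binom{n+k-2}{k-1}$ vertices. Let $\mathcal F$ collect the functions $f$ from all vertices and all choices of the $k$ points. Then $|\mathcal F|\le(en/k)^k(2en/k)^k$. Replacing $p$ by $\mu$ changes the objective at a vertex by $\langle f,\mu-p\rangle$, which gives the stated inequality. ∎

## C Proof of Lemma 7

If $m^*=n$ or $|\mathrm{supp}(p)|\le k$, return $p$. Otherwise compute a constant-factor approximation $C$ for unconstrained $k$-MEDIANS [1]. Let $P_c\subseteq\mathrm{supp}(p)$ be the cluster of $c$, let $R_c$ be its cost, and put $R'=\sum_cR_c$. A cluster of cost zero has at most one point, and we keep it unchanged.

For any other cluster, consider the polytope of probability distributions on $P_c$ whose mean distance to $c$ is $R_c/p(P_c)$. It is defined by two equations and nonnegativity, so each vertex has at most two support points. Write the normalized restriction of $p$ to $P_c$ as a convex combination of vertices. From this combination draw $t_c=\lceil tR_c/R'\rceil$ independent vertices, each scaled to mass $p(P_c)/t_c$.

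The resulting measure $\mu$ has mean $p$, mass $|p|$ and at most $2(t+k)$ support points. For a $1$-Lipschitz $f$, each draw contributes to $\langle f,\mu\rangle$ a value within $R_c/t_c$ of the constant $f(c)p(P_c)/t_c$. Moreover, $\sum_ct_c(R_c/t_c)^2\le R'^2/t$. Hoeffding's inequality gives
$$\Pr\big[|\langle f,\mu-p\rangle|>\varepsilon\,\mathrm{OPT}(p)\big]\le2e^{-\Omega(\varepsilon^2t)}.$$
Take $t=O(k\varepsilon^{-2}\log(2n/k))$ and a union bound over $\mathcal F$. ∎

## D Proof of Lemma 14

Fix $v\ne0$ and let $g'=\min\{h,g\}$. Split the support of $v$ into $g'$ pieces, each of size at least $h/(2g')$. By the Paley–Zygmund inequality and symmetry, a sum of $j$ independent signs is at least $\sqrt j/2$ with probability at least $3/32>1/11$. If this happens on every piece, the total is at least $\sqrt{hg'/8}$. Hence a uniform sign vector $\sigma$ satisfies $\sum v\sigma\ge\frac13\sqrt{hg'}$ with some probability $\pi\ge11^{-g}\ge1/\ell$.

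Say that $b$ *covers* $a$ if $\sum vab\ge\frac13\sqrt{hg'}$. Each $b$ covers a fraction $\pi$ of the cube, and a uniform $b$ covers any given $a$ with probability $\pi$.

Draw $48\ell$ uniform vectors $b$ in sequence. While less than half of the cube is covered, the newly covered fraction has mean at least $\pi/2$ and never exceeds $\pi$. It is therefore at least $\pi/4$ with probability at least $1/3$, and $2\ell$ such steps suffice to cover half of the cube. By a Chernoff bound, half of the cube is covered except with probability $e^{-2\ell}$. In that case, $48\ell$ further uniform vectors $a$ are all uncovered with probability at most $2^{-48\ell}$.

Since $3^\ell(e^{-2\ell}+2^{-48\ell})<1$, one choice of these $96\ell$ vectors works for every $v$. Let $\mathcal A$ consist of them and their negatives. ∎
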